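# STOPPING TIMES AND CONVERGENCE EXPONENTS OF ZERO-SUM FICTITIOUS PLAY

Claude

*Autonomous unpublished manuscript*

Let $A=(a_{ij})$ be an $m\times n$ matrix, regarded as the pay-off to the row player in a zero-sum game, and let $v$ be its value. In Brown's method of fictitious play [1], each player records what each of his strategies would have earned so far and plays one that would have earned most. We write $A_{i\cdot}$ for a row, $A_{\cdot j}$ for a column, and max and min for the extreme components of a vector.

**DEFINITION 1.** A *system* for $A$ is a pair of sequences with

$$U(t+1)=U(t)+A_{i\cdot},\qquad V(t+1)=V(t)+A_{\cdot j},$$

where $i$ indexes a largest component of $V(t)$. It is of the *first kind* (simultaneous) if $j$ indexes a smallest component of $U(t)$, and of the *second kind* (alternating) if $j$ indexes a smallest component of $U(t+1)$. In the *standard system* of either kind, $U(0)=0$, $V(0)=0$, and ties go to the least index.¹

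A standard system satisfies

$$\frac{\min U(t)}{t}\le v\le \frac{\max V(t')}{t'}\qquad(t,t'\ge1).\tag{1}$$

Robinson [2] proved that both bounds tend to $v$. She also remarked that the game is solved exactly if the bounds ever meet, and that they need not meet. One might hope to sharpen her theorem by determining from the matrix whether they meet and how fast they approach each other. Put

$$E(t)=\frac{\max V(t)-\min U(t)}{t},$$

and say that the system has *exponent* $\alpha$ if $E(t)=t^{-\alpha+o(1)}$.

Robinson's induction gives $E(t)=O(t^{-1/(m+n-2)})$ (Shapiro [3]), and Karlin [4] conjectured $O(t^{-1/2})$. Daskalakis and Pan [5] obtained the exponents $1/k$ by breaking ties adversarially. With no ties after the first move, Wang [6] obtained $1/3$, and Abernethy, Lazarsfeld and Wibisono [7] obtained $1/k$ for every integer $k\ge2$. We shall find all the exponents that occur for integer matrices, and show that neither sharpening can be carried out by an algorithm.

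**THEOREM 1.** *Fix either kind. There are $m,n$ such that no algorithm decides, given an integer $m\times n$ matrix, whether the two bounds in (1) are equal for some $t,t'$ in its standard system. Consequently, when they do meet, the number of steps required is not bounded by any computable function of $\max|a_{ij}|$.*

**THEOREM 2.** *A real number $\alpha$ is the exponent of a standard system, of one kind or the other, for some integer matrix if and only if $0<\alpha\le1$ and $\alpha$ is the limit of a computable sequence of rationals. The first kind yields every such $\alpha\le\frac12$, and the second kind yields every such $\alpha\ge\frac12$.*

Thus $2/5$, $1/\sqrt2$ and $1/\pi$ are exponents of integer games, and so are some noncomputable numbers.

**THEOREM 3.** *For the standard systems of integer matrices of a suitable fixed size, no algorithm distinguishes*

*(a) $E(t)=\Theta(t^{-1/2})$ from $E(t)=\Theta(t^{-1})$, for either fixed kind;*

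*(b) $E(t)=\Theta(t^{-1/2})$ from $E(t)=\Theta(t^{-1/k})$, for the first kind and any fixed integer $k\ge3$.*

In particular, it is undecidable whether a given game obeys Karlin's bound under simultaneous play. Our examples have no ties after the first two steps, except in Theorem 1 once the bounds have met. We do not determine whether either kind alone yields all the exponents. The first-kind half of Theorem 2 and Theorem 3(b) use the theorem of [7], stated before Lemma 3.

The proofs make fictitious play simulate a computer. Andrade, Frongillo and Piliouras [8] did this for continuous-time replicator dynamics, with no zero-sum restriction. The Waterfall Model [9] does it by repeatedly adding to a vector the row of an unrestricted matrix selected by its least component. The difficulty in a zero-sum game is that an entry which lets a row respond to a column also makes that column respond to the row. We cancel these reactions by playing strategies in triples, as in rock-paper-scissors. Coupled triples, and the use of an opening move to set initial vectors, appear in [6]. Our treatment of reversible programs follows Bennett [10] and Morita [11]. Theorem 2 is in the spirit of Hochman and Meyerovitch's description of entropies [12].

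Four lemmas precede the proofs of the theorems.

¹ Robinson also requires $\min U(0)=\max V(0)$. Adding a constant to $U$ or $V$ changes no move, so we omit this condition for our auxiliary systems.

**DEFINITION 2.** A *program* is a finite directed graph without loops, acting on finitely many counters that hold nonnegative integers. It has a start vertex $o$, with one successor and no predecessor, and at most one terminal vertex, with one predecessor and no successor. Every other vertex has one predecessor and one successor, except that a *fork* has two successors and a *join* has two predecessors.

Each vertex is of one of four types: *plain*, a *pump*, a *guard* of one counter, or *arithmetic*. An arithmetic vertex adds $\delta=\pm1$ to one counter, and the other types change no counter. The start, the terminal, the forks and the joins are plain.

One successor of each fork is an *entry guard* and the other is plain. The computation passes to the guard exactly when its counter is $0$. A join is *guarded* if one predecessor is an *exit guard*, the other is plain, and the computation arrives from the guard exactly when its counter is $0$. Each guard serves exactly one fork or one guarded join, so it is visited only when its counter is $0$.

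Any counter machine can be drawn as a program, although its joins need not be guarded. We insert plain vertices and guards without mention. The loop

> while $x>0$: subtract 1 from $x$, add 1 to $y$, perform $Q$

has its join guarded by $y$, provided that $y=0$ on entry and $Q$ does not decrease $y$. Two such loops, moving $x$ to a spare counter and back, will multiply $x$ by a constant or repeat a routine $x$ times.

**LEMMA 1.** *Every join of a program can be made guarded by inserting routines that act on two new counters. The routine performed at the $i$-th passage through an originally unguarded join visits $O(2^i)$ vertices and keeps the new counters below $2^i$.*

**PROOF.** The new counters $f,g$ start at $0$, and $g=0$ between routines. Replace an unguarded join by the following, with one incoming edge entering at each line.

> (i) Add 1 to $g$.
>
> (ii) If $f>0$, subtract 1 from $f$, add 1 to $g$, and return to (i).

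Both new joins are guarded by $g$, which is $0$ exactly on arrival from outside. On exit, $(f,0)$ has become $(0,2f+1)$ or $(0,2f)$. Now move $g$ back to $f$ by a guarded loop. The bounds follow by induction on $i$.

We next associate a game with a program whose joins are all guarded. Take a vector space with basis vectors $e_1^u,\dots,e_4^u$ for each vertex $u$ and $\kappa_x$ for each counter $x$. Define skew-symmetric bilinear forms by

$$\omega_0(e^u_{i+1},e^u_i)=1\quad(i=1,2,3),\qquad \omega_0(e_1^s,e_4^u)=1\quad\text{for each edge }u\to s,$$

$$\omega_1(e_1^u,\kappa_x)=-\tfrac1{100}\quad\text{if $u$ is an entry guard of }x,$$

$$\omega_1(e_4^u,\kappa_x)=\tfrac1{100}\quad\text{if $u$ is an exit guard of }x.$$

All other values on basis vectors are $0$, except as skew symmetry requires. Put $\omega=\omega_0+\omega_1$.

Each player has six strategies for each vertex $u$, which we identify with vectors. Dropping the superscript $u$, they are

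$$u1=e_1,\quad u2=e_2-e_1,\quad u3=e_3+\eta,\quad u4=-e_2-\eta,\quad u5=e_4-e_3,\quad u6=-e_4 .$$

Here $\eta=0$ unless $u$ adds $\delta$ to a counter $x$. In that case $\eta=\delta\kappa_x$, except that $\eta=-\delta\kappa_x$ for the row player in the second kind. The entry of $A$ in row $\sigma$ and column $\tau$ is $\omega(\sigma,\tau)$.

A player's *position* is an initial vector, given below, plus the sum of the strategies he has played. When his opponent is at $z$, the *score* of his strategy $\sigma$ is $\omega(\sigma,z)$ plus the offset in Table 1. Its *main score* is $\omega_0(\sigma,z)$. Let $V$ list the row player's scores and $-U$ the column player's. These vectors change as in Definition 1, and each player seeks his highest score. The last column of the table will be explained in the proof of Lemma 2.

*Table 1.*

| Player and vertex | $3\times$ offsets of $u1,u6,u2,u3,u4,u5$ | Margins |
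|---|---|---|
| First kind, either player, any $u$ | $1,-1,0,1,-1,0$ | $1,0,0,1,0,0$ |
| Second kind, row, $u$ not a pump | $-1,1,2,1,-1,-2$ | $0,0,1,1,1,0$ |
| Second kind, row, $u$ a pump | $-1,1,3,2,-2,-3$ | $0,0,1,2,1,0$ |
| Second kind, column, $u$ not a pump | $0,-1,-3,-1,0,2$ | $1,1,0,0,0,1$ |
| Second kind, column, $u$ a pump | $0,-1,-2,0,-1,1$ | $1,1,0,1,0,1$ |

Notice that the offsets of $u1$ and $u6$ do not depend on $u$.

**DEFINITION 3.** Each visit of the computation to a vertex $u\ne o$ has a *level* $\ell$. The first level is an integer $L\ge100$. In the first kind, the next level is $\ell'=\ell+2$. In the second kind, it is $\ell'=\ell+1$ if $u$ is a pump and $\ell'=\ell$ otherwise.

If $u$ is entered from $r$, a player's *schedule* for the visit consists of six runs:

$$u1,\ r6,\ u2,\ u3,\ u4,\ u5,\qquad\text{repeated}\qquad p,\ \bar q,\ p,\ q,\ p,\ q\quad\text{times}.$$

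Here $(\bar q,p,q)=(\ell,\ell+1,\ell')$, except that $(\bar q,p,q)=(\ell+1,\ell,\ell'+1)$ for the column player in the second kind. The player's initial position is

$$\bar q\,e_4^o+\sum_x\left(x-\tfrac12\right)\kappa_x,$$

with his first value of $\bar q$ and the initial values of the counters.

In every case $\bar q$ is the $q$ of the preceding visit, and the two players finish each visit together. At an arithmetic vertex $(q-p)\eta=\delta\kappa_x$. So under the schedule the coefficient of $\kappa_x$ is the current value of $x$ less $\frac12$, except during the runs $u3,u4$ of an arithmetic vertex.

**LEMMA 2.** *Suppose that all joins are guarded and that no counter exceeds the level at the start of any visit. Then the system just defined follows the schedule without ties, and $U(0)$ has a unique smallest component. A visit of level $\ell$ lasts $\Theta(\ell)$ steps, during which $\max V$ and $-\min U$ lie between $\ell/2$ and $2\ell$. If the computation reaches a terminal vertex $h$, this is asserted up to the end of the runs of $h4$.*

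**PROOF.** By induction on the moves, it suffices to show that each scheduled move is the unique best reply to the opponent's scheduled position.

The nonzero main scores against basis vectors are as follows, where $r$ ranges over all predecessors of $u$ and $s$ over all successors.

| Against | Score $+1$ | Score $-1$ |
|---|---|---|
| $e_1^u$ | $r6,\ u2$ | $r5,\ u4$ |
| $e_2^u$ | $u2,\ u3$ | $u1,\ u5$ |
| $e_3^u$ | $u4,\ u5$ | $u2,\ u6$ |
| $e_4^u$ | $u5,\ s1$ | $u3,\ s2$ |

Suppose the opponent has made $j$ moves of one of his runs. Call the strategies of the previous, current and next runs *principal*; before the first run, take the previous strategy to be $o5$. Their main scores, in terms of the opponent's lengths, are given in Table 2.

*Table 2.*

| Run | Position, apart from counters | Previous | Current | Next |
|---|---|---|---|---|
| $u1$ | $\bar q e_4^r+je_1$ | $\bar q-j$ | $\bar q$ | $j$ |
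| $r6$ | $(\bar q-j)e_4^r+pe_1$ | $\bar q-j$ | $p$ | $p-\bar q+j$ |
| $u2$ | $(p-j)e_1+je_2$ | $p-j$ | $p$ | $j$ |
| $u3$ | $pe_2+je_3$ | $p-j$ | $p$ | $j$ |
| $u4$ | $(p-j)e_2+qe_3$ | $p-j$ | $q$ | $q-p+j$ |
| $u5$ | $(q-j)e_3+je_4$ | $q-j$ | $q$ | $j$ |

A principal strategy $s1$ has a *rival* $s'1$ if $s,s'$ are the successors of a fork. Likewise $r6$ has a rival $r'6$ if $r,r'$ are the predecessors of a join. A rival has the same main score and offset as its principal strategy.

Every strategy that is neither principal nor a rival has main score at most $2$, whereas the current strategy has main score at least $\ell$. Each counter coordinate of the position has absolute value at most $3\ell$, and the other coordinates are nonnegative with sum at most $3\ell$. So every score is within $3\ell/100+1\le\ell/25$ of the main score. Hence only principal strategies and rivals can be best, and the best score lies between $\ell/2$ and $2\ell$.

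Next we show that $\omega_1$ contributes at most $1/200$ in absolute value to a principal score. The strategies of a guard are principal only while the coordinate of its counter is $-\frac12$. The strategies $u3,u4$ of an arithmetic vertex are principal only during the runs $u2,\dots,u5$, when the position has no component belonging to a guard. No other strategy is affected by $\omega_1$.

Of a principal strategy and its rival, one belongs to a plain vertex and receives nothing from $\omega_1$. The other belongs to a guard of some counter $x$ and receives $(\frac12-x)/100$. This is positive if $x=0$ and negative otherwise. By Definition 2, the principal strategy is therefore strictly better than its rival.

It remains to compare principal strategies. Let $\sigma,\sigma'$ belong to consecutive runs. While the opponent passes through these two runs, the main score of $\sigma'$ less that of $\sigma$ increases by 1 at each step. At the moment between his two runs, it equals

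$$p-\bar q,\quad 0,\quad 0,\quad q-p,\quad 0,\quad 0\tag{2}$$

for $\sigma=u1,r6,u2,u3,u4,u5$ respectively. A player's *margin* is the value of this difference that he sees at his first scheduled move of $\sigma'$.

In the first kind, the margins are given by (2). In the second kind, the row player finishes the six runs later than the column player by $1,0,1,0,1,0$ steps. His margins are obtained by adding these numbers to (2). The column player sees one extra move, so his margins are obtained by adding $0,1,0,1,0,1$. Substituting the opponent's lengths gives the last column of Table 1.

In every case, the margin plus the offset of $\sigma'$ minus the offset of $\sigma$ is $\frac13$ or $\frac23$. The form $\omega_1$ changes this by at most $1/100$. So $\sigma'$ is strictly worse than $\sigma$ before the scheduled change and strictly better from then on. The scheduled strategy is thus the unique best of the three. The same comparison at the initial position shows that $U(0)$ has a unique smallest component.

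So far pumps have no effect in the first kind. To give them one, we use Theorem 1.1 of [7]:

*For each integer $k\ge2$ there is a rational skew-symmetric matrix $B$ whose system of the first kind, started from zero with a prescribed common first move, has no later ties and satisfies $E(t)=\Theta(t^{-1/k})$.*

In that system the players move alike and $U=-V$. Clear the denominators of $B$, and put $W(\tau)=V(\tau+1)$ and $\chi(\tau)=\max W(\tau)$. Then $\chi$ is integer-valued and of order $\tau^{1-1/k}$. It is nondecreasing, because $B$ has zero diagonal. Also $\chi(0)\ge1$, since otherwise the first move would be repeated forever with $E=0$.

Let $\tau_0=0$, and let $\tau_{i+1}$ be the least $\tau\ge\tau_i$ for which

$$\tau-\tau_i\ge2\chi(\tau_i)+2\chi(\tau).$$

Put $Y_i=\chi(\tau_i)$. Since the integer $\tau-2\chi(\tau)$ rises by at most 1 at each step,

$$\tau_{i+1}-\tau_i=2Y_i+2Y_{i+1}.\tag{3}$$

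Hence $\tau_{i+1}/\tau_i\to1$ and $\tau_{i+1}-\tau_i=\Theta(\tau_i^{1-1/k})$. It follows that $\tau_i=\Theta(i^k)$ and

$$Y_i=\Theta(i^{k-1}).\tag{4}$$

**LEMMA 3.** *In the first kind, strategies can be added so that Lemma 2 holds with the following changes. At the $i$-th visit to any one pump, the next level is*

$$\ell'=\ell+2+Y_i-Y_{i-1},$$

*and the runs $u3,u4$ are shortened and separated by plays of the new strategies. We assume here that $L\ge10Y_0$ and that the $i$-th visit to each pump has level at least $10Y_i$.*

**PROOF.** For each pump $u$, add basis vectors $f_a^u$ indexed by the strategies of $B$. Put $\omega(f_a^u,f_b^u)=B_{ab}$, and make these vectors orthogonal to all other basis vectors. Give both players the strategies

$$P_a^u=\tfrac12(u3+u4)+f_a^u,$$

with offsets $W_a(0)$. The two players still have identical scores.

The score of $P_a^u$ is the mean of the scores of $u3$ and $u4$, plus $W_a(\tau)$. Here $\tau$ counts the earlier plays of new strategies belonging to $u$. Thus this copy of $B$ advances only when it is played, and it always has a unique best strategy, which we call $P$.

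Apart from $\chi(\tau)$, the score of $P$ is $\frac12(z_2+z_3-z_1-z_4)$, where $z_i$ is the opponent's coefficient of $e_i^u$. Except between the start of the run $u3$ and the end of the run $u4$, this is at most half the current main score. Since $\chi(\tau)\le\ell/10$, the strategy $P$ is not then chosen.

Consider the $i$-th visit to $u$, and write $Y=Y_{i-1}$ and $Y'=Y_i$. From the start of $u3$ to the end of $u4$ we have $z_1=z_4=0$, and

$$\operatorname{score}(P)-\operatorname{score}(u3)=\tfrac12(z_3-z_2)+\chi(\tau)-\tfrac13,$$

$$\operatorname{score}(u4)-\operatorname{score}(P)=\tfrac12(z_3-z_2)-\chi(\tau)-\tfrac13.$$

Each play of $u3$, $P$ or $u4$ raises the integer $z_3-z_2$ by 1. So $u3$ is played until $z_3-z_2=1-2Y$. Then $P$ is played until $z_3-z_2\ge1+2\chi(\tau)$, which by (3) takes exactly $2Y+2Y'$ steps. Meanwhile the other old strategies have main scores at most $|z_3-z_2|\le1+\ell/5$, and the new strategies of other pumps have scores at most $\ell/10$. None of them is chosen.

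At the end of these steps,

$$z_3=p+1+Y'-Y=\ell',\qquad z_2=p-Y-Y'.$$

This is the position in line $u4$ of Table 2, with $q=\ell'$ and $j=Y+Y'$. Further plays of $u4$ increase its lead over $P$ and $u3$. The margins at the other five changes of run are unaltered, so the proof of Lemma 2 applies from here on.

The last lemma removes the initial vectors. Let $X(t)$ be the vector counting how often each row has been played in the first $t$ steps.

**LEMMA 4.** *Let $(U,V)$ be a system with rational matrix and rational initial vectors. Let $T\le\infty$ be the first time at which $\max V\le0$, and suppose there are no ties in the first $T$ steps. Suppose $U(0)$ has a unique smallest component, of index $\sigma$, and put $b=V(0)-A_{\cdot\sigma}$. Assume that for some integer $C>0$,*

$$\min U(t)<0,\qquad X(t)\cdot b\ge C\min U(t)\qquad(t\le T).\tag{5}$$

*Then from $A,U(0),V(0),C$ one can compute a rational matrix, with three more rows and two more columns, whose standard system $(\hat U,\hat V)$ of the same kind has the following properties. We have $\hat U(1)=0$. There are constants $t_0,Z>0$ such that $\max\hat V(t)>0$ for $1\le t<t_0$, and*

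$$\max\hat V(t_0+t)=\max(0,\max V(t)),\qquad \min\hat U(t_0+t)=\min U(t)-Z\qquad(t\le T).$$

**PROOF.** Let $\nu=2$ for the first kind and $\nu=1$ for the second. Choose an integer $D\ge\max(C,4)$, and an integer $H$ greater than every $2|U_j(0)|$ and $2|b_i|$. Border $A$ as follows.

| | $\gamma_0$ | $\gamma_1$ | Old column $j$ |
|---|---|---|---|
| $\rho_0$ | $0$ | $0$ | $0$ |
| $\rho_1$ | $H/\nu$ | $-(D+\frac32-\nu)H/\nu$ | $(U_j(0)-H)/\nu$ |
| $\rho_2$ | $H/(2\nu)$ | $0$ | $-H$ |
| Old row $i$ | $0$ | $b_i/D$ | $a_{ij}$ |

We claim that the row player begins with $\rho_0$ once, $\rho_1$ $\nu$ times, and $\rho_2$ $D$ times. Meanwhile the column player plays $\gamma_0$ $\nu$ times, $\gamma_1$ $D$ times, and $\sigma$ once.

The moves $\rho_0$ and $\gamma_0$ come from the rule for ties. Against $\gamma_0$ alone, $\rho_1$ is best. After $s$ further plays of $\gamma_1$, where $1\le s\le D$, the component of $\rho_1$ is negative, that of $\rho_2$ is $H/2$, and that of an old row is $sb_i/D<H/2$. So $\rho_2$ is best.

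After the $\nu$ plays of $\rho_1$ and $s\ge0$ plays of $\rho_2$,

$$\hat U_{\gamma_0}>0,\qquad \hat U_{\gamma_1}=-(D+\tfrac32-\nu)H,\qquad \hat U_j=U_j(0)-(s+1)H.$$

So $\gamma_1$ is best for $s\le D-\nu$, and $\sigma$ is best for $s=D-\nu+1$. After a single play of $\rho_1$, the vector is proportional to the one for $s=0$. This proves the claim.

At time $t_0=D+\nu+1$, the old components are $V(0)$ and $U(0)-Z$, where $Z=(D+1)H$. As long as old strategies are played, the components of $\rho_1,\rho_2$ stay negative, that of $\rho_0$ stays $0$, and that of $\gamma_0$ stays positive. Finally, by (5),

$$\hat U_{\gamma_1}(t_0+t)+Z\ge\frac H2+\frac{X(t)\cdot b}{D}>\min U(t).$$

Hence the old system is reproduced up to time $T$.

Multiplying the new matrix by a common denominator makes it integral without changing any move. When only the order of $E(t)$ matters, we may first add a constant to $V(0)$ to make $b\ge0$. The second condition in (5) then follows from the first.

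**PROOF OF THEOREM 1.** There is a counter machine whose halting, as a function of the initial value $N$ of one counter, is undecidable [13]. Draw it as a program $\Pi$, with all joins guarded by Lemma 1.

Follow $\Pi$ by a copy in which arrows are reversed, additions and subtractions are exchanged, and entry and exit guards are exchanged. If $\Pi$ halts, the copy retraces its computation. It reaches its terminal vertex $h$ with all counters restored to their initial values, and all its joins are guarded. Insert a pump before each arithmetic vertex. Then Lemma 2 applies for either kind whenever $L\ge\max(N,100)$. We do not use Lemma 3.

We shall alter the game so that $\max V$ falls to exactly $0$ if $h$ is reached. Let $c_\sigma$ be the score of row $\sigma$ against $\sum_x(x-\frac12)\kappa_x$, with the initial counter values. For every vertex $u$,

$$c_{u1}+c_{u2}+c_{u4}=0,\qquad c_{u3}+c_{u5}+c_{u6}=0.\tag{6}$$

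Indeed, in each triple the row player's offsets sum to $0$ and the vectors sum to $\pm\eta$. Write $\mathbf 1_\sigma$ for the unit vector of a row, and put $c'=c-\mathbf 1_{h2}$.

By (6), a visit contributes nothing to $X(t)\cdot c$ once all six of its strategies have had their runs. There remain only the run $o6$ and at most two unfinished visits. Therefore

$$|X(t)\cdot c|,\ |X(t)\cdot c'|\le C_1\ell,\qquad C_1=20(1+\max|c_\sigma|).\tag{7}$$

This stays true if the run $h3$ is prolonged to $2\ell+3$ moves. Choose an integer $D\ge20C_1$, and then $L\ge\max(N,2D)$.

Delete the strategies $h5,h6$ of both players and the row $h4$. Add one column $*$, with

$$A_{\cdot*}=A_{\cdot,h4}-\frac{c'}D,\qquad U_*(0)=U_{h4}(0)+\frac1D\left(Lc_{o6}+\frac{\theta-D}{3}-\frac16\right),$$

where $\theta=1$ for the first kind and $\theta=-1$ for the second.

Until the row player starts $h3$, the column $h4$ has main score at most $0$, and (7) gives $|U_*-U_{h4}|\le\ell/10+1$. So $*$ is not chosen, and the schedule is followed.

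**CASE 1.** Suppose $\Pi$ halts. Let $\ell$ be the level of the visit to $h$, and let $p,q$ be the column player's lengths there. We claim that the row player now stays with $h3$. Meanwhile the column player completes his run of $h3$, plays $h4$ exactly $p-D$ times, and then plays $*$ $D$ times.

First we check the column player's replies. After $j$ plays of the row $h3$, the columns $h2,h3,h4$ have main scores $\ell+1-j$, $\ell+1$ and $j$. All other old columns have main score at most $0$. So $h4$ becomes the best old column at the scheduled time and remains so.

In both kinds $c'_{h1}+c'_{h2}=-\frac23$ and $c'_{h3}=\frac13$. By (6),

$$X\cdot c'=Lc_{o6}+\tfrac13(j-2\ell-2).$$

Hence

$$U_*-U_{h4}=\frac{j^*-j-\frac12}{3D},\qquad j^*=2\ell+2+\theta-D.$$

Thus $*$ is chosen exactly when $j\ge j^*$. Adding the lengths in Definition 3, we find that after $p-D$ plays of $h4$ the column player next sees $j=2\ell+3-D$ in the first kind and $j=2\ell+1-D$ in the second. This is $j^*$, as required.

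Now we check the row player's replies. During the opponent's run of $h3$ he stays with $h3$, by Table 2, because his strategy $h4$ has been deleted. Put

$$g=-A_{\cdot,h4}=\mathbf 1_{h2}+\mathbf 1_{h3}-\mathbf 1_{h1}.$$

Since the counters have been restored, after $i\le p-D$ plays of the column $h4$,

$$V=c+(p-i)g-q\mathbf 1_{h2}.$$

After $i$ further plays of $*$,

$$V=\left(1-\frac iD\right)(c'+Dg)+(1-q)\mathbf 1_{h2}.$$

We have $D>\max|c_\sigma|$ and $q\ge2D$. So the component $h3$ is positive and strictly largest until $*$ has been played $D$ times. At that time $\max V=0$. The claim follows.

**CASE 2.** Suppose $\Pi$ does not halt. Then $\max V(t)\ge\ell/2>0$ for all $t$. Each visit lasts at least $\ell$ steps and raises the level by at most 2, so $\max V(t)=O(\sqrt t)$.

In both cases we may apply Lemma 4. If $z(t)$ is the row player's position and $\bar q\le L+1$ is the column player's initial coefficient, then

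$$X(t)\cdot b=X(t)\cdot c+\bar q\,\omega\big(z(t)-z(0),e_4^o\big)-U_\sigma(t)+U_\sigma(0).$$

Its absolute value is at most $(C_1+2(L+1)+6)\ell$, while $\min U(t)\le-\ell/2$. So (5) holds with a constant computable from $N$. We obtain an integer matrix, computable from $N$, whose size does not depend on $N$.

In Case 1 the lower bound in (1) is $0$ at time $1$, and the upper bound is $0$ at a later time. In Case 2 the upper bounds are all positive and tend to $0$. Then $v\le0$, so no lower bound is positive. Thus the bounds meet if and only if $\Pi$ halts. A computable bound on the meeting time would decide this question, and the theorem follows.

**PROOF OF THEOREM 2.** Suppose $\alpha$ is the exponent of a standard system for an integer matrix. Then $\alpha>0$ by the Robinson–Shapiro bound. For large $t$, the number $tE(t)$ is a positive integer, so $\alpha\le1$. Since $E(t)$ is computable, rational approximations to $-\log E(t)/\log t$ give a computable sequence tending to $\alpha$.

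Conversely, the matrix with the single column $(0,1)^{\mathsf T}$ has $E(t)=1/t$ in both kinds. So let $0<\alpha<1$ be the limit of a computable sequence of rationals. For the second kind, where $\alpha\ge\frac12$, put $d=1$. For the first kind, where $\alpha\le\frac12$, choose an integer $d\ge(1-\alpha)/\alpha$ and use Lemma 3 with $k=d+1$. Put

$$\lambda=\frac{d\alpha}{1-\alpha}.$$

Then $\lambda\ge1$, and in the first kind $\lambda\le d$. Choose an integer $K_0>\lambda$. The number $\mu=\lambda/K_0$ is the limit of a computable sequence of fractions in $[0,1]$.

We first construct a counter machine that emits an infinite sequence of bits in which the ones have density $\mu$, and that emits its first $e$ bits in $O(e)$ steps. Let $Q$ be a machine which starts with empty counters and from time to time displays the numerator and denominator of the next fraction. In its $j$-th block of work, our machine advances $Q$ by one step and copies the latest displayed fraction $a/a'$, using $1/1$ until there is one. Necessarily $a'\le j$. It then repeats the word consisting of $a$ ones and $a'-a$ zeros until the block has at least $j$ bits.

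The block has between $j$ and $2j$ bits and takes $O(j)$ steps. Its proportion of ones tends to $\mu$, and its length is negligible compared with the total so far. Both required properties follow. By keeping the bit and a return address in counters, we may suppose that all bits are emitted at a single vertex. Choose an integer $C\ge1$ such that, for $e\ge1$, the first $e+1$ bits take at most $Ce$ steps.

Choose a power of two $R>2^C$. In the first kind require also that

$$R\,Y_{i-1}\ge10Y_i\qquad(i\ge1),\tag{8}$$

which is possible by (4). Put $K=K_0\log_2R$, and take new counters $x,y_1,\dots,y_K$, initially 1. At each emission perform the following routine, using guarded loops.

1. Multiply $x$ by $R$. To do this, move $x$ to a spare counter, and then for each unit of that counter make $R$ additions to $x$, each preceded by a pump.
2. If the bit is 1, double each $y_i$.
3. Run $K$ nested loops, repeated $y_1,\dots,y_K$ times.

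The program has exactly $R$ pumps, and they are visited cyclically. Step 2 has its join guarded by the bit. Apply Lemma 1 to the joins of the machine that emits the bits.

Call the period from the $e$-th emission to the next the $e$-th *epoch*. In its third step, $y_i=2^{\mu e+o(e)}$. The number of visits in the epoch is therefore

$$\Theta(R^e)+2^{K\mu e+o(e)}+O(2^{Ce})=R^{\lambda e+o(e)}.\tag{9}$$

We check the hypotheses on levels. The counter $x$ and its spare exceed the number of visits to pumps by at most 1. All other counters are at most $2^{Ce}$ up to the end of epoch $e$. For $e\ge2$, the level in that epoch is at least $L+R^{e-1}$. So no counter exceeds the level if $L$ is large. In the first kind take also $L\ge RY_0$. Then, by (8), the $i$-th visit to a pump has level at least

$$L+R(Y_{i-1}-Y_0)\ge10Y_i.$$

Thus Lemma 2 applies in the second kind and Lemma 3 in the first.

Throughout epoch $e$, each pump has been visited $\Theta(R^e)$ times. In the second kind the level is consequently $\Theta(R^e)$. In the first kind, by (4) and (9), it is $\Theta(R^{de})+R^{\lambda e+o(e)}$. In both cases

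$$\ell=R^{de+o(e)}.$$

Epoch $e$ therefore lasts $R^{(\lambda+d)e+o(e)}$ steps. A time $t$ in this epoch is at least the length of the preceding epoch and at most the time at which epoch $e$ ends. Hence $t=R^{(\lambda+d)e+o(e)}$.

Add a constant to $V(0)$, apply Lemma 4, and clear denominators. The resulting standard system has

$$E(t)=\Theta(\ell/t)=t^{-\lambda/(\lambda+d)+o(1)}=t^{-\alpha+o(1)}.$$

**PROOF OF THEOREM 3.** Take the program $\Pi$ from the proof of Theorem 1, without its reversed copy, and let $L\ge\max(N,100)$.

For (a), insert a pump before each arithmetic vertex and on every cycle, and use Lemma 2. At the terminal vertex $h$, delete $h4,h5,h6$ for both players. If $\Pi$ does not halt, then after $i$ visits the level is $\Theta(i)$ and the time is $\Theta(i^2)$. So $E(t)=\Theta(t^{-1/2})$. If $\Pi$ halts, line $u3$ of Table 2 shows that both players stay with $h3$ forever. Their best scores are then positive constants, so $E(t)=\Theta(t^{-1})$.

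For (b), insert no pumps in $\Pi$, but replace its terminal vertex by an endless cycle. The cycle contains $R$ pumps, with $R$ satisfying (8), and an addition to a new counter which guards its join. Use Lemma 3 with $L\ge RY_0$. If $\Pi$ does not halt, then $E(t)=\Theta(t^{-1/2})$ as before. If it halts, then after $i$ circuits the level is $\Theta(i^{k-1})$ and the time is $\Theta(i^k)$. So $E(t)=\Theta(t^{-1/k})$.

In each case, add a constant to $V(0)$, apply Lemma 4, and clear denominators. This gives an integer matrix, computable from $N$ and of size independent of $N$, whose standard system has the same order of error. An algorithm distinguishing the two orders would decide whether $\Pi$ halts, which is impossible.
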